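\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\est}{\widehat{\Pi}}
\newcommand{\mean}[1]{\langle #1 \rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A short error analysis for the many-short-chains Monte Carlo estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The many-short-chains Monte Carlo (MSC) estimator of Brown averages excursions of a Markov chain started from an importance sample. Its error analysis consists of a mean squared error bound under geometric drift and a concentration inequality under multiplicative drift. This paper gives a short treatment of both. One induction supplies every moment bound on the excursions, and the error from self-normalization is placed between two averages of independent variables. The mean squared error bound is false as printed, because a geometric series was summed incorrectly. We give a two-state counterexample and prove a stronger form of the corrected bound. The concentration inequality is proved as printed, with better constants. No martingales are used, and the invariant measure need not be unique.
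\end{abstract}

\section{Introduction}

Markov chain Monte Carlo approximates integrals against a target distribution $\Pi$ by sums along a simulated path. On parallel hardware, many short paths are more convenient than a long one, but their bias is hard to control. \citet{brown:2024} addresses this with the \textit{many-short-chains Monte Carlo} (MSC) estimator, which starts each path from an importance sample and stops it when it returns to a set $C$. The main theorem there bounds the mean squared error by means of a geometric drift condition, with no appeal to mixing times \citep[Theorem 1]{brown:2024}. A companion theorem gives concentration under a multiplicative drift condition \citep[Theorem 2]{brown:2024}.

Our contribution is a simpler proof of these results, with one necessary qualification. \textit{The mean squared error bound is false with its printed constant}. Its proof evaluates $\sum_{k \ge 1} \gamma_R^{k/2}$ as though it were $\sum_{k \ge 1} (\gamma_R/2)^k$. Section~\ref{section:mse} establishes the theorem with that series summed correctly, for the same chains, test functions and sample sizes, and with a smaller right-hand side. Section~\ref{section:concentration} establishes the concentration theorem, which needs no correction. Section~\ref{section:toy} contains the counterexamples.

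The original analysis bounds the first and exponential moments of an excursion by two supermartingale arguments, and the second moment by a double series. Here all three bounds are instances of one induction (Lemma~\ref{lemma:comparison}). The original also splits the importance sampling error into two pieces and recombines them, separately for each theorem. Here that error is seen to lie between two ordinary sample averages (Proposition~\ref{proposition:sandwich}), which serves both theorems. Finally, the representation of $\Pi$ by excursions is obtained there from an integrability lemma, an invariance computation and uniqueness of $\Pi$. Here it is a telescoping sum, and integrability comes out as a consequence. Beyond basic measure theory, the mean squared error bound uses no outside result, and the concentration inequality uses only Hoeffding's lemma.

We know of no other proof or correction of these theorems, but each ingredient has a history. The representation is Kac's formula \citep{kac:1947}, \citep[Theorem 10.4.9]{meyn:tweedie:2009}, and our proof of it is the classical stationarity argument. \citet[Theorem 2.1]{douc:2022} give an equivalent last-exit proof without irreducibility or uniqueness, and they also discuss estimation from independent excursions. The linear case of Lemma~\ref{lemma:comparison} is the comparison theorem \citep[Proposition 11.3.2]{meyn:tweedie:2009}, and its proof is the familiar induction for minimal solutions of first-step equations. The exponential case belongs to the theory of multiplicative drift \citep{kontoyiannis:meyn:2005, adamczak:bednorz:2012}. Second moment bounds of the kind used here, for regeneration blocks, are in \citet[Theorem 4.2]{latuszynski:2013}. The identity behind Proposition~\ref{proposition:sandwich} rearranges the decomposition that Brown takes from \citet[Theorem 2.1]{agapiou:2017}.

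\section{The MSC estimator}
\label{section:estimator}

Let $\P$ be a Markov kernel on a measurable space $\X$, and let $\Pi$ be a probability measure with $\Pi \P = \Pi$. All sets and functions are measurable, $I_B$ is the indicator of $B$, and $\mu(\phi) = \int \phi \, d\mu$. We write $\Prob_x$ and $\E_x$ for the chain $(X_t)_{t \ge 0}$ started at $x$, and $\Prob_\Pi$ for the stationary chain. Given a set $C$, put $\tau = \inf\{ t \ge 1 : X_t \in C \}$ and
\[
T(\phi) = \sum_{k = 1}^{\tau} \phi(X_k),
\qquad
S(\phi) = I_C(X_0) T(\phi),
\qquad
\K_C \phi(x) = \E_x S(\phi).
\]

Let $Q$ be a proposal distribution for which the weight $w = d\Pi/dQ$ exists, and let $Y = (Y_1, \ldots, Y_N)$ be independent draws from $Q$. The chains are initialized from
\[
\Pi^N_Y = \frac{\sum_{i = 1}^N w(Y_i) \delta_{Y_i}}{\sum_{i = 1}^N w(Y_i)}.
\]
If every weight vanishes, any convention will do, say $\Pi^N_Y = Q$. Conditionally on $Y$, run $M$ independent chains with initial distribution $\Pi^N_Y$, and let $S^m(\phi)$ be the value of $S(\phi)$ on the $m$th. The \textit{MSC estimator} of $\Pi(\phi)$ is
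\[
\est(\phi) = \frac{1}{M} \sum_{m = 1}^M S^m(\phi).
\]

\section{Mean squared error under geometric drift conditions}
\label{section:mse}

This section leads to the mean squared error bound, Theorem~\ref{theorem:mse}. The proofs are in Appendix~\ref{appendix:mse}.

\begin{assumption}
\label{assumption:drift}
(Geometric drift condition)
There are $V : \X \to [1, \infty)$, $\gamma \in (0, 1)$ and $K \in (0, \infty)$ with $\P V \le \gamma V + K$. The set $C$ is $\{ V \le R \}$ for some $R > K/(1 - \gamma)$.
\end{assumption}

Define
\[
\gamma_R = \gamma + \frac{K}{R} < 1,
\qquad
A_R = \gamma \sup_{C} V + 2K - 1,
\qquad
D_R = \frac{\sqrt{\gamma_R R}}{1 - \sqrt{\gamma_R}}.
\]
The assumption and the first two constants are those of \citet[Theorem 1]{brown:2024}. The first proposition collects all that we need to know about the Markov chain.

\begin{proposition}
\label{proposition:moments}
Under Assumption~\ref{assumption:drift}, for every $x \in \X$ we have $\Prob_x(\tau < \infty) = 1$,
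\[
\K_C V(x) \le \frac{A_R}{1 - \gamma_R}
\qquad \text{and} \qquad
\E_x \big[ S(\sqrt{V})^2 \big] \le D_R^2.
\]
Moreover, $\Pi(V) < \infty$, and $\Pi(\K_C \phi) = \Pi(\phi)$ whenever $|\phi| \le V$.
\end{proposition}

Thus $\Pi(\phi)$ is the integral of the bounded function $\K_C \phi$. For bounded functions, the random denominator in $\Pi^N_Y$ can be removed altogether.

\begin{proposition}
\label{proposition:sandwich}
If $|h| \le G$ for a constant $G$, then $\Pi^N_Y(h) - \Pi(h)$ lies between the two centered averages
\[
\xi_{\pm} = \frac{1}{N} \sum_{i = 1}^N w(Y_i) [ h(Y_i) \pm G ] - [ \Pi(h) \pm G ].
\]
Consequently, $\E | \Pi^N_Y(h) - \Pi(h) |^2 \le [4 \Pi(w) - 2] G^2 / N$.
\end{proposition}

The main theorem follows by conditioning on $Y$.

\begin{theorem}
\label{theorem:mse}
Under Assumption~\ref{assumption:drift}, for all $M, N \ge 1$,
\[
\sup_{|\phi| \le \sqrt{V}} \E \big| \est(\phi) - \Pi(\phi) \big|^2
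\le \frac{D_R^2}{M} + \frac{4 \Pi(w) - 2}{N} \min\left\{ \frac{A_R}{1 - \gamma_R}, D_R \right\}^2.
\]
In particular, with $c = \sum_{k \ge 1} \gamma_R^{k/2} = \sqrt{\gamma_R}/(1 - \sqrt{\gamma_R})$,
\begin{align}
\sup_{|\phi| \le \sqrt{V}} \E \big| \est(\phi) - \Pi(\phi) \big|^2
\le \left( \frac{c \sqrt{R + K}}{\sqrt{M}} + \frac{2 A_R \sqrt{\Pi(w)}}{\sqrt{N} (1 - \gamma_R)} \right)^2.
\label{eq:original_form}
\end{align}
\end{theorem}

Inequality \eqref{eq:original_form} is the corrected form of \citet[Theorem 1]{brown:2024}. The printed form has $\gamma_R/(2 - \gamma_R)$ in place of $c$, this being the value assigned to the series in the proof of Proposition 2 there. Theorem~\ref{theorem:mse} yields even the printed form when $N/M \le A_R^2/(2 \gamma_R R)$, since then
\[
\frac{D_R^2}{M}
\le \frac{4 \gamma_R R}{M (1 - \gamma_R)^2}
\le \frac{2 A_R^2}{N (1 - \gamma_R)^2}.
\]

The same two propositions give an alternative bound, whose leading term for large $N$ does not grow with $R$. Neither theorem depends on it.

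\begin{proposition}
\label{proposition:alternative}
Under Assumption~\ref{assumption:drift}, with $\eta = 2 A_R \sqrt{\Pi(w)/N} / (1 - \gamma_R)$,
\[
\sup_{|\phi| \le \sqrt{V}} \E \big| \est(\phi) - \Pi(\phi) \big|^2
\le \frac{1 + \sqrt{\gamma_R}}{M (1 - \sqrt{\gamma_R})} \left( \frac{K}{1 - \gamma} + \eta \right) + \eta^2.
\]
\end{proposition}

\section{Concentration under multiplicative drift conditions}
\label{section:concentration}

We now repeat the argument with exponential moments. The proofs are in Appendix~\ref{appendix:concentration}.

\begin{assumption}
\label{assumption:mult}
(Multiplicative drift condition)
There are $V, f : \X \to [0, \infty)$, $\gamma \in (0, 1)$ and $K \in [0, \infty)$ with $\log \P e^V \le V - (1 - \gamma) f + K$. The set $C$ is $\{ f \le R \}$ for some $R > K/(1 - \gamma)$, and $\sup_C V < \infty$.
\end{assumption}

Let $\gamma_R = \gamma + K/R$ as before, and let $B_R = \sup_C [ V - (1 - \gamma) f ] + 2K$.

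\begin{proposition}
\label{proposition:exp_moment}
Under Assumption~\ref{assumption:mult}, for every $x \in \X$ we have $\Prob_x(\tau < \infty) = 1$,
\[
\E_x \exp[ (1 - \gamma_R) S(f) ] \le e^{B_R}
\qquad \text{and} \qquad
\K_C f(x) \le \frac{B_R}{1 - \gamma_R}.
\]
Moreover, $\Pi(f) < \infty$, and $\Pi(\K_C \phi) = \Pi(\phi)$ whenever $|\phi| \le f$.
\end{proposition}

With Proposition~\ref{proposition:sandwich}, a single Chernoff bound now covers both stages of the simulation.

\begin{theorem}
\label{theorem:concentration}
Let Assumption~\ref{assumption:mult} hold and let $w_* = \sup w < \infty$. For all $M, N \ge 1$ and $\e \in (0, 1)$,
\begin{align*}
\sup_{|\phi| \le f} \Prob\big( | \est(\phi) - \Pi(\phi) | \ge \e \big)
&\le 4 \exp\left( - \frac{\e^2 (1 - \gamma_R)^2}{4 e^{B_R}/M + 2 B_R^2 w_*^2 / N} \right)
\\
&\le 6 \exp\left( - \frac{\e^2 (1 - \gamma_R)^2 \min\{ 2M/9, N/w_*^2 \}}{8 e^{2 B_R}} \right).
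\end{align*}
\end{theorem}

The last expression is exactly the bound of \citet[Theorem 2]{brown:2024}.

\section{Toy examples: Two-state chains}
\label{section:toy}

Independent coin tosses already contradict the printed mean squared error bound. Let $\X = \{ -1, 1 \}$, and let $\Pi$, $Q$ and each $\P(x, \cdot)$ be uniform, so that $\Pi$ is the unique invariant distribution and $w \equiv 1$. For any $R \ge 2$, Assumption~\ref{assumption:drift} holds with $V \equiv 1$, $K = 1$ and $\gamma = R^{-2}$. Here $C = \X$ and $\tau = 1$. With $\phi(x) = x$, the estimator is an average of $M$ independent signs, and its mean squared error is exactly $1/M$. For $R = 10$ and $N = 10M$ we have $\gamma_R = 0.11$ and $A_R = 1.01$, so the printed bound equals
\[
\frac{1}{M} \left( \frac{0.11 \sqrt{11}}{1.89} + \frac{2.02}{0.89 \sqrt{10}} \right)^2
< \frac{(0.20 + 0.72)^2}{M}
< \frac{1}{M}.
\]
If $N \to \infty$ and then $R \to \infty$, the printed bound tends to $0$, so no universal constant factor repairs it. In the same limit $D_R \to 1$, and both bounds in Theorem~\ref{theorem:mse} tend to the true value $1/M$.

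The printed bound also fails for slow chains. Let $\X = \{ 0, 1 \}$, $\P(0, \{1\}) = p$ and $\P(1, \{1\}) = \gamma$, so that $\Pi(\{1\}) = p/(p + 1 - \gamma)$. Assumption~\ref{assumption:drift} holds with $V(x) = 1 + x/p$, $K = 2$ and $R = 4/(1 - \gamma)$, and $C = \{ 0 \}$ once $p \le 1/R$. Take $\phi(x) = x/\sqrt{p}$, $Q = \Pi$ and $M = 1$, so that $X_0 \sim \Pi$ for every $N$. An excursion from $0$ visits $1$ with probability $p$, and then stays there for a geometric number of steps. The mean squared error is therefore
\[
\Pi(\{0\}) \frac{1 + \gamma}{(1 - \gamma)^2} - \frac{\Pi(\{1\})^2}{p}
\longrightarrow \frac{1 + \gamma}{(1 - \gamma)^2}
\qquad \text{as } p \to 0.
\]
As $N \to \infty$, the printed bound has a limit of at most $R + K = 4/(1 - \gamma) + 2$, which is too small when $\gamma$ is near $1$. The bound in Proposition~\ref{proposition:alternative} has a limit of at most $16/(1 - \gamma)^2$, which is the correct order.

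\section{Discussion and conclusions}

The central conclusion of \citet{brown:2024} stands: a drift condition and square-integrable weights give a mean squared error of order $1/M + 1/N$. The explicit bounds in Sections 5 and 6 of that paper use the printed constant and should be recomputed. The change is partly favorable. In the autoregressive example there, with the tuning parameters fixed, $A_R^2$ has order $d^2$ in the dimension $d$ while $D_R^2$ has order $d$. Theorem~\ref{theorem:mse} thus lowers the sufficient size of the importance sample from order $d^2 \Pi(w)$ to order $d \, \Pi(w)$. We have not determined the best bound jointly in all of the parameters.

\appendix

\section{Supporting technical results for Section~\ref{section:mse}}
\label{appendix:mse}

Let $\psi(t)$ be one of the functions $t$, $t^2$, $e^t$ on $[0, \infty]$. For a random variable $Z \ge 0$ and a function $u \ge 0$, write
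\[
\mean{Z}_x = \psi^{-1}( \E_x \psi(Z) ),
\qquad
\P_\psi u(x) = \mean{u(X_1)}_x.
\]
So $\P_\psi u$ is $\P u$, $\sqrt{\P (u^2)}$ or $\log \P e^u$. For a constant $a \ge 0$ we have $\mean{a + Z}_x \le a + \mean{Z}_x$. This is the triangle inequality in $L^2$ when $\psi(t) = t^2$, and an equality in the other two cases.

\begin{lemma}
\label{lemma:comparison}
Let $g, u : \X \to [0, \infty)$ satisfy $g \le u$ on $C$ and $g + \P_\psi u \le u$ off $C$. Then $\mean{T(g)}_x \le \P_\psi u(x)$ for every $x \in \X$.
\end{lemma}

\begin{proof}
By monotone convergence it is enough to prove the bound for $T_n = \sum_{k = 1}^{\min\{\tau, n\}} g(X_k)$. It holds for $T_0 = 0$. Suppose it holds for $T_n$ at every starting point. Given $X_1 = y$, the sum $T_{n + 1}$ has the law of $g(y) + I_{C^c}(y) T_n$ under $\Prob_y$, and
\[
\mean{ g(y) + I_{C^c}(y) T_n }_y
\le g(y) + I_{C^c}(y) \P_\psi u(y)
\le u(y).
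\]
Hence $\E_x [ \psi(T_{n + 1}) \mid X_1 ] \le \psi(u(X_1))$. Taking expectations gives the bound for $T_{n + 1}$.
\end{proof}

The second lemma is Kac's formula.

\begin{lemma}
\label{lemma:kac}
If $\Prob_\Pi(\tau < \infty) = 1$, then $\Pi(\K_C \phi) = \Pi(\phi)$ for every $\phi \ge 0$, and hence for every $\Pi$-integrable $\phi$.
\end{lemma}

\begin{proof}
For a set $B$, let $a_k = \Prob_\Pi( \tau \ge k, X_k \in B )$. Then $a_1 = \Pi(B)$ and $a_k \to 0$. Shifting time back by one step gives $a_{k + 1} = \Prob_\Pi( X_0 \notin C, \tau \ge k, X_k \in B )$. Therefore
\[
\Pi(\K_C I_B)
= \sum_{k \ge 1} \Prob_\Pi( X_0 \in C, \tau \ge k, X_k \in B )
= \sum_{k \ge 1} (a_k - a_{k + 1})
= \Pi(B),
\]
so $\Pi \K_C$ and $\Pi$ are the same measure.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:moments}]
The drift condition gives $\P V \le \gamma_R V$ off $C$ and $\P V \le \gamma_R R$ on $C$. So Lemma~\ref{lemma:comparison} applies with $\psi(t) = t^2$, $u = \sqrt{V}$ and $g = (1 - \sqrt{\gamma_R}) \sqrt{V}$, and yields
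\begin{align}
\E_x \big[ T(\sqrt{V})^2 \big] \le \frac{\P V(x)}{(1 - \sqrt{\gamma_R})^2}.
\label{eq:second_moment}
\end{align}
The right side is at most $D_R^2$ on $C$. It is finite everywhere, so $\tau \le T(\sqrt{V})$ is almost surely finite, and in particular $C$ is not empty.

Next take $\psi(t) = t$, $u = V + K - 1$ and $g = (1 - \gamma_R) V$. From $1 \le \P V \le \gamma V + K$ we get $u \ge (1 - \gamma) V \ge g$. Off $C$ we have $\P u \le u - g$, and on $C$ we have $\P u \le A_R$. Lemma~\ref{lemma:comparison} gives $(1 - \gamma_R) \K_C V \le A_R$ on $C$.

Both bounds extend to $x \notin C$, where $S = 0$. The remaining claims follow from Lemma~\ref{lemma:kac}, applied first to $V$ and then to $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:sandwich}]
The function
\[
t \mapsto \frac{1}{N} \sum_{i = 1}^N w(Y_i) [ h(Y_i) - t ] - [ \Pi(h) - t ]
\]
is affine, with values $\xi_+$ and $\xi_-$ at the endpoints of $[-G, G]$. At the point $t = \Pi^N_Y(h)$ of this interval the sum vanishes, and the value is $\Pi^N_Y(h) - \Pi(h)$. This proves the first claim. The mean squared error is then at most
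\[
\E \xi_+^2 + \E \xi_-^2
= \frac{2 \Pi( w [h^2 + G^2] ) - 2 \Pi(h)^2 - 2 G^2}{N}
\le \frac{[4 \Pi(w) - 2] G^2}{N}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:mse}]
Let $|\phi| \le \sqrt{V} \le V$ and $h = \K_C \phi$. By Proposition~\ref{proposition:moments}, $\Pi(h) = \Pi(\phi)$ and $|h| \le \min\{ A_R/(1 - \gamma_R), D_R \}$. Given $Y$, the estimator averages $M$ independent variables with mean $\Pi^N_Y(h)$ and second moment at most $D_R^2$. Hence
\begin{align}
\E \big[ | \est(\phi) - \Pi(\phi) |^2 \bigm| Y \big]
\le \frac{D_R^2}{M} + | \Pi^N_Y(h) - \Pi(h) |^2.
\label{eq:conditional}
\end{align}
Take expectations and use Proposition~\ref{proposition:sandwich}. Inequality \eqref{eq:original_form} follows because $D_R = c \sqrt{R}$.
\end{proof}

This completes the proof of the main theorem. For the alternative bound we expand the square of the excursion sum. The resulting factor $(1 + \sqrt{\gamma_R})/(1 - \sqrt{\gamma_R})$ is the one in \citet[Theorem 4.2(ii)]{latuszynski:2013}.

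\begin{proof}[Proof of Proposition~\ref{proposition:alternative}]
Put $s = \sqrt{\gamma_R}$ and $r(y) = I_{C^c}(y) \E_y T(\sqrt{V})$. By \eqref{eq:second_moment}, $r \le s \sqrt{V}/(1 - s)$. Expanding the square, and using the Markov property at the earlier time in each cross term,
\[
\E_x \big[ S(\sqrt{V})^2 \big]
= \K_C ( V + 2 r \sqrt{V} )(x)
\le \frac{1 + s}{1 - s} \K_C V(x).
\]
So $D_R^2$ in \eqref{eq:conditional} may be replaced by $\frac{1 + s}{1 - s} \Pi^N_Y(\K_C V)$. Propositions~\ref{proposition:moments} and \ref{proposition:sandwich} give $\E \, \Pi^N_Y(\K_C V) \le \Pi(V) + \eta$, and they bound the mean of the last term in \eqref{eq:conditional} by $\eta^2$. Since $\Pi(V)$ is finite, integrating the drift condition gives $\Pi(V) \le K/(1 - \gamma)$.
\end{proof}

\section{Supporting technical results for Section~\ref{section:concentration}}
\label{appendix:concentration}

\begin{proof}[Proof of Proposition~\ref{proposition:exp_moment}]
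Take $\psi(t) = e^t$, $u = V + K$ and $g = (1 - \gamma_R) f$. Since $V \ge 0$, the drift condition gives
\[
K \le \P_\psi u \le u - (1 - \gamma) f + K.
\]
Thus $u \ge g$ everywhere and $\P_\psi u \le B_R$ on $C$. Off $C$ we have $K \le K f / R$, so $\P_\psi u \le u - g$. Lemma~\ref{lemma:comparison} gives $\log \E_x e^{T(g)} \le \P_\psi u(x) < \infty$. As $g \ge (1 - \gamma_R) R > 0$ off $C$, the time $\tau$ is almost surely finite. In particular $C$ is not empty and $B_R \ge 0$. This proves the exponential bound, since $S = 0$ when $X_0 \notin C$. Jensen's inequality gives the bound on $\K_C f$, and Lemma~\ref{lemma:kac} gives the rest.
\end{proof}

We will use Hoeffding's lemma \citep{hoeffding:1963}: a centered random variable $W$ with values in an interval of length $\ell$ satisfies $\E e^{s W} \le e^{s^2 \ell^2 / 8}$ for every real $s$.

\begin{proof}[Proof of Theorem~\ref{theorem:concentration}]
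Let $|\phi| \le f$, and put
\[
Z = (1 - \gamma_R) S^1(\phi),
\quad
h = (1 - \gamma_R) \K_C \phi,
\quad
\Delta = (1 - \gamma_R) [ \est(\phi) - \Pi(\phi) ].
\]
By Proposition~\ref{proposition:exp_moment}, $\E[ e^{|Z|} \mid Y ] \le e^{B_R}$, $|h| \le B_R$ and $\Pi(h) = (1 - \gamma_R) \Pi(\phi)$. For $|s| \le 1$, the exponential series gives $e^{s Z} \le 1 + s Z + s^2 e^{|Z|}$, so that $\E[ e^{s Z} \mid Y ] \le \exp[ s \Pi^N_Y(h) + s^2 e^{B_R} ]$. Let $|\lambda| \le M$, set $s = \lambda / M$ and multiply over the $M$ chains. With $\xi_\pm$ from Proposition~\ref{proposition:sandwich} for $G = B_R$,
\[
\E[ e^{\lambda \Delta} \mid Y ]
\le e^{\lambda [ \Pi^N_Y(h) - \Pi(h) ]} \exp( \lambda^2 e^{B_R} / M )
\le ( e^{\lambda \xi_+} + e^{\lambda \xi_-} ) \exp( \lambda^2 e^{B_R} / M ).
\]
The summands of $\xi_+$ lie in $[0, 2 B_R w_*]$ and those of $\xi_-$ lie in $[-2 B_R w_*, 0]$. Hoeffding's lemma therefore gives
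\[
\E e^{\lambda \Delta} \le 2 e^{\lambda^2 v},
\qquad
v = \frac{e^{B_R}}{M} + \frac{B_R^2 w_*^2}{2N}.
\]
Let $t = (1 - \gamma_R) \e$. The choices $\lambda = \pm t/(2v)$ are allowed because $t < 1$ and $v \ge 1/M$. Markov's inequality then gives $\Prob( |\Delta| \ge t ) \le 4 e^{-t^2/(4v)}$, which is the first bound. The second follows from $B_R^2 \le e^{2 B_R}$ and $e^{B_R} \le e^{2 B_R}$, since
\[
4v
\le e^{2 B_R} \left( \frac{4}{M} + \frac{2 w_*^2}{N} \right)
\le e^{2 B_R} \max\left\{ \frac{36}{M}, \frac{8 w_*^2}{N} \right\}
= \frac{8 e^{2 B_R}}{\min\{ 2M/9, N/w_*^2 \}}.
\qedhere
\]
\end{proof}

\end{document}
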